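\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb,latexsym}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PB}{{\mathcal P}_{B}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Bilinear saddle representations of positively homogeneous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bilinear saddle representations of p.h. functions}
\institute{}
\maketitle

\begin{abstract}
We call a saddle representation of a positively homogeneous function by linear functions bilinear iff its two indices range over finite-dimensional convex compact sets and the linear functions depend on them bilinearly. The functions so represented are the values of finite-dimensional convex games whose payoff is linear in a parameter. We prove that a positively homogeneous function of two variables admits such a representation if and only if, for some $q<\infty$, its restrictions to segments are primitives of functions of finite $q$-variation. The same condition characterizes the optimal value functions of regular one-parameter convex programs. In any number of variables, every positively homogeneous function with H\"older continuous gradient admits a bilinear saddle representation. Conversely, every function admitting one agrees with a function of this kind outside a subset of the sphere of arbitrarily small measure. In particular, there are convex games with unique optimal strategies whose value is not a difference of convex functions on any open set.
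\keywords{Positively homogeneous functions \and Saddle representation \and Convex games \and Optimal value function \and Wiener variation}
\subclass{49J52 \and 49K35 \and 90C31 \and 26A45}
\end{abstract}

\section{Introduction}
\label{intro}

Positively homogeneous (p.h.) functions appear in nonsmooth optimization as directional derivatives and in differential games as Hamiltonians. In both fields one handles them by means of infima and suprema of linear functions. Representations of this type are due to Demyanov and Rubinov \cite{DR95}, Demyanov \cite{Dem99} and Castellani \cite{Cast} and, in the theory of games, to Evans and Souganidis \cite{ES}, Averboukh \cite{Av}, and Akian, Gaubert and Hochart \cite{AGH}. Gorokhovik and Trafimovich \cite{GT} showed that the order of the two operations can be made irrelevant: every continuous p.h. function has a saddle representation (see Schwanke \cite{Sch} for an application to vector lattices). Their index sets carry no structure. In optimization, however, the indices are usually decision variables and multipliers, they range over convex subsets of Euclidean spaces, and the infimum commutes with the supremum by the minimax theorem. This is so for Lagrangians of convex programs and for separable games in the sense of Dresher, Karlin and Shapley \cite{DKS}. Among the families constructed in \cite{GT}, those with separated indices can be put in this form, and they give exactly the difference sublinear functions, on which quasidifferential calculus is built.

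Here we ask which functions have a saddle representation that comes from finite-dimensional convexity. The classical results on saddle values give necessary conditions of first order: directional differentiability (Mills \cite{Mills}, Gol'shtein \cite{Gol}; see also \cite{BS}) and the envelope formula (Milgrom and Segal \cite{MS}). Tame data produce tame values (Bolte, Gaubert and Vigeral \cite{BGV}). For arbitrary convex sets we know of no earlier characterization, even for a scalar parameter.

Since a supremum of linear functions is convex and an infimum is concave, one might expect the saddle value to be a difference of convex functions. We show that the class is much larger. In any dimension, the values of games with unique and H\"older continuous optimal strategies are \textit{all} p.h. functions with H\"older continuous gradient (Theorem \ref{th1}), and up to sets of small measure no other values occur (Theorem \ref{th3}). In the plane we describe the whole class: bounded variation of the derivative, which characterizes difference sublinear functions, has to be replaced with finite $q$-variation for some $q$ (Theorem \ref{th2}). The exponent $q$ and the dimension of the game are polynomially related. The same condition describes the optimal value functions of one-parameter convex programs under the Slater condition (Theorem \ref{th4}). For nonsmooth functions of three or more variables we obtain necessary conditions and sufficient conditions, but not an exact description of this kind.

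\section{Preliminaries}
\label{sec:1}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and ``H\"older continuous'' means H\"older continuous with some exponent in $(0,1]$. The letters $C$ and $c$ stand for positive constants that may change from line to line.

A function $p:\R^n\to\R$ is \textit{positively homogeneous} iff $p(\lambda x)=\lambda p(x)$ whenever $x\in\R^n$ and $\lambda>0$. We write ${\mathcal P}_L(\R^n)$ for the space of Lipschitz continuous p.h. functions and ${\mathcal P}_{DC}(\R^n)$ for the space of differences of sublinear functions. A family $\{a_{is}\in\R^n\,|\,i\in I,\,s\in S\}$ provides a \textit{saddle representation} of $p$ iff
\begin{equation}\label{e1}
p(x)=\inf_{i\in I}\sup_{s\in S}\langle a_{is},x\rangle=\sup_{s\in S}\inf_{i\in I}\langle a_{is},x\rangle\quad\forall\,x\in\R^n.
\end{equation}

\begin{proposition}{\rm\cite{GT}}\label{pr1}
Every continuous p.h. function admits a representation \eqref{e1}. Bounded families $\{a_{is}\}$ yield exactly the functions of ${\mathcal P}_L(\R^n)$, and families $a_{is}=b_s-c_i$ with bounded $\{b_s\}$ and $\{c_i\}$ yield exactly the functions of ${\mathcal P}_{DC}(\R^n)$.
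\end{proposition}

We say that $p$ admits a \textit{bilinear saddle representation of dimension $d$} iff there exist nonempty convex compact sets $U,V\subset\R^d$ and a bilinear mapping $a:\R^d\times\R^d\to\R^n$ such that
\begin{equation}\label{e2}
p(x)=\min_{u\in U}\max_{v\in V}\langle a(u,v),x\rangle=\max_{v\in V}\min_{u\in U}\langle a(u,v),x\rangle\quad\forall\,x\in\R^n.
\end{equation}
The collection of functions admitting such a representation for some $d$ is denoted by $\PB(\R^n)$. The second equality in \eqref{e2} holds automatically by the minimax theorem \cite{Rock}. For each $x$ there is a \textit{saddle point}, that is, a pair $(u(x),v(x))\in U\times V$ with
\begin{equation}\label{e3}
\langle a(u(x),v),x\rangle\le p(x)\le\langle a(u,v(x)),x\rangle\quad\forall\,u\in U,\ v\in V.
\end{equation}

Bilinearity is no more restrictive than convexity. If $\langle a(u,v),x\rangle$ is convex in $u$ and concave in $v$ for both $x$ and $-x$, then it is affine in each index, and a biaffine mapping becomes bilinear when a coordinate equal to $1$ is appended to $u$ and to $v$. The choice $a(u,v)=v-u$ gives the difference sublinear functions. Hence
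\begin{equation}\label{e4}
{\mathcal P}_{DC}(\R^n)\subset\PB(\R^n)\subset{\mathcal P}_L(\R^n).
\end{equation}

A mapping $b:X\times X\to\R^k$ is said to have \textit{rank at most $r$} iff
$$
b(y,z)=\sum_{j=1}^r\eta_j(z)\,\xi_j(y)\quad\forall\,y,z\in X
$$
with \textit{bounded} factors $\xi_j:X\to\R^k$ and $\eta_j:X\to\R$. Finite rank is preserved by sums, by multiplication with scalar mappings of finite rank, and by interchanging $y$ and $z$. When $X\subset\R^k$, we call $b$ a \textit{slope} of a function $f$ on $X$ iff
\begin{equation}\label{e5}
f(z)-f(y)\le\langle b(y,z),z-y\rangle\quad\forall\,y,z\in X.
\end{equation}
A function with a bounded slope is Lipschitz continuous.

\begin{proposition}\label{pr2}
Let $p:\R^n\to\R$ be p.h. and let $\Sigma$ be the unit sphere of some norm on $\R^n$. Then the following are equivalent:
\begin{itemize}
\item[$(i)$] $p\in\PB(\R^n)$;
\item[$(ii)$] $p$ has a slope of finite rank on $\R^n$;
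\item[$(iii)$] $p$ has a slope of finite rank on $\Sigma$.
\end{itemize}
A slope of rank at most $r$ on $\Sigma$ yields a representation of dimension $n(n+1)(r+1)$. If $\Sigma$ is the Euclidean sphere and the factors are H\"older continuous, the saddle point of this representation is unique for each $x\ne0$ and is H\"older continuous on $\Sigma$.
\end{proposition}

{\it Proof} Assume $(i)$ and choose a saddle point for each $x$. By \eqref{e3}, the mapping $b(y,z)=a(u(y),v(z))$ satisfies $\langle b(y,z),y\rangle\le p(y)$ and $p(z)\le\langle b(y,z),z\rangle$. So it is a slope, and its rank is at most $d$. This gives $(ii)$, which implies $(iii)$.

Now let $b$ be a slope on $\Sigma$ with factors $\xi_j,\eta_j$, $1\le j\le r$. For $y\in\Sigma$ choose $\nu(y)\in\R^n$ such that $\langle\nu(y),y\rangle=1$ and $\langle\nu(y),z\rangle\le1$ for all $z\in\Sigma$. The mapping $\nu$ is bounded. Put $\lambda(y,z)=p(y)-\langle b(y,z),y\rangle$, fix $M>\sup|\lambda|$, and define
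$$
A(y,z)=b(y,z)+(\lambda(y,z)+M)\,\nu(z)-M\nu(y).
$$
Direct computation and \eqref{e5} give
\begin{equation}\label{e6}
\begin{aligned}
\langle A(y,z),y\rangle&=p(y)-(\lambda(y,z)+M)(1-\langle\nu(z),y\rangle)\le p(y),\\
\langle A(y,z),z\rangle&\ge p(z)+M(1-\langle\nu(y),z\rangle)\ge p(z).
\end{aligned}
\end{equation}
Set $\eta_0=\nu_0=1$ and $m=(n+1)(r+1)$. Let $v(z)\in\R^m$ have the coordinates $\eta_j(z)\nu_l(z)$, $0\le j\le r$, $0\le l\le n$. Then $A(y,z)=u(y)v(z)$, where $u(y)$ is an $n\times m$ matrix whose entries are polynomials in $p(y)$ and the coordinates of $y$, $\nu(y)$ and $\xi_j(y)$. Let $U$ and $V$ be the closed convex hulls of the bounded sets $u(\Sigma)$ and $v(\Sigma)$, both regarded as subsets of $\R^{nm}$, and let $a(u,v)=uv$. For $x\in\Sigma$ the inequalities \eqref{e3} hold on $u(\Sigma)$ and $v(\Sigma)$ by \eqref{e6}, and they extend to $U$ and $V$ by linearity and continuity. Thus \eqref{e2} holds on $\Sigma$ and, by homogeneity, on $\R^n$.

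Under the additional assumptions, $\nu(y)=y$ and the mappings $u(\cdot)$, $v(\cdot)$ are H\"older continuous. In particular, the convex hulls of $u(\Sigma)$ and $v(\Sigma)$ are already compact. Moreover, the last inequality in each line of \eqref{e6} is strict for $y\ne z$. Any saddle point $(u^*,v^*)$ for $x\in\Sigma$ satisfies
$\langle u^*v(x),x\rangle\le p(x)\le\langle u(x)v^*,x\rangle$. Writing $u^*$ and $v^*$ as convex combinations of points $u(y)$ and $v(z)$, we see that only $y=x$ and $z=x$ can have positive weight. Hence $(u^*,v^*)=(u(x),v(x))$.
\qed

\begin{proposition}\label{pr3}
If $P\in\PB(\R^k)$ and $p_1,\ldots,p_k\in\PB(\R^n)$, then $P(p_1,\ldots,p_k)\in\PB(\R^n)$. In particular, $\PB(\R^n)$ is a vector sublattice of ${\mathcal P}_L(\R^n)$.
\end{proposition}

{\it Proof} Let $(B_1,\ldots,B_k)$ be a slope of finite rank of $P$ on $\R^k$, with $|B_j|\le M$, and let $b_j$ be a slope of finite rank of $p_j$ on $\R^n$. Put $\pi=(p_1,\ldots,p_k)$. Since
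$\langle b_j(z,y),z-y\rangle\le p_j(z)-p_j(y)\le\langle b_j(y,z),z-y\rangle$, the mapping
$$
\sum_{j=1}^k\Bigl(\bigl(B_j(\pi(y),\pi(z))+M\bigr)\,b_j(y,z)-M\,b_j(z,y)\Bigr)
$$
is a slope of $P\circ\pi$, and it has finite rank. For the last assertion take for $P$ a linear function, the maximum or the minimum.
\qed

Let $T\subset\R$ be an interval and $1\le q<\infty$. The \textit{$q$-variation} of $g:T\to\R$ in the sense of Wiener \cite{Wie} is
$$
\Var_q(g;T)=\sup\sum_{k=1}^m|g(t_k)-g(t_{k-1})|^q,
$$
the supremum being taken over all finite sequences $t_0<\ldots<t_m$ in $T$. If it is finite, $g$ is bounded and has one-sided limits everywhere. We denote by ${\mathcal D}_q(T)$ the space of primitives (indefinite integrals) of functions of finite $q$-variation. For compact $T$, the space ${\mathcal D}_1(T)$ consists of the differences of Lipschitz continuous convex functions, and ${\mathcal D}_q(T)$ contains every function whose derivative is H\"older continuous with exponent $1/q$.

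By Proposition \ref{pr2}, our task is to decide which functions have a slope of finite rank. We shall see that on a segment these are exactly the members of the spaces ${\mathcal D}_q$.

\section{Main results}

A bounded nondecreasing function $\omega$ cannot satisfy $\omega(t)-\omega(s)\ge(t-s)^{1/q}$ on an interval when $q>1$. Our constructions rest on the fact that this obstruction disappears when differences are replaced with mappings of finite rank.

\begin{proposition}\label{pr4}
For every $q\ge1$ and every compact interval $T$ there exists $\kappa:T\times T\to\R$ of rank at most $Cq^3$, where $C$ is an absolute constant, which has H\"older continuous factors and satisfies
\begin{equation}\label{e7}
\kappa(s,t)=-\kappa(t,s)\ge(t-s)^{1/q}\quad\text{whenever } s\le t.
\end{equation}
\end{proposition}

{\it Proof} Put $\theta=1/400$, $N=\lceil\theta^{-2q}\rceil$ and $M=5N$. We first construct a polynomial $G(\tau)=\sum_{j=1}^Mc_j\sin j\tau$ with coefficients $c_j\ge0$, at most $Cq^3$ of them nonzero, such that
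\begin{equation}\label{e8}
|G|\le2\ \text{ on }\R,\qquad G\ge1/20\ \text{ on }[1/M,\,1/5].
\end{equation}
The polynomial
$$
G_0(\tau)=\sum_{j=1}^M\Bigl(1-\frac jM\Bigr)\frac{\sin j\tau}{j}
$$
is a Fej\'er mean of the $2\pi$-periodic function equal to $(\pi-\tau)/2$ on $(0,2\pi)$. Therefore $|G_0|\le\pi/2$. The function
$$
2G_0'(\tau)+1=\frac{\sin^2(M\tau/2)}{M\sin^2(\tau/2)}
$$
is nonnegative, and it is at least $4M/\pi^2$ on $(0,1/M]$. Integrating, we get $2G_0(\tau)+\tau\ge4/\pi^2$ for $\tau\ge1/M$, so $G_0\ge1/10$ on $[1/M,1/5]$.

Let $H\le\log M$ be the sum of the coefficients of $G_0$. Draw $j_1,\ldots,j_r$ independently with probabilities proportional to these coefficients, and put $G(\tau)=(H/r)\sum_{l=1}^r\sin j_l\tau$. The expectation of $G(\tau)$ is $G_0(\tau)$. By Hoeffding's inequality \cite{Hoe}, for fixed $\tau$ the event $|G(\tau)-G_0(\tau)|>1/40$ has probability at most $2\exp(-r/(3200H^2))$. Take a grid in $[0,2\pi]$ with $O(HM)$ points and step at most $1/(80HM)$. For some $r=O(\log^3M)=O(q^3)$ there is an outcome with $|G-G_0|\le1/40$ on the whole grid. As $G-G_0$ has Lipschitz constant at most $2HM$, we obtain $|G-G_0|\le1/20$ everywhere, which proves \eqref{e8}.

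This polynomial also satisfies
\begin{equation}\label{e9}
|G(w+\tau)-G(w)|\le80\,G(\tau)\quad\forall\,w\in\R,\ \tau\in[0,1/5].
\end{equation}
For $\tau\ge1/M$ this follows from \eqref{e8}. For $\tau\le1/M$ we have $\sin j\tau\ge j\tau/2$ when $j\le M$, so the left side is at most $\tau\sum_jjc_j\le2G(\tau)$.

Now define
$$
W(t)=\sum_{k\ge0}\theta^ke^{\mathrm{i}N^kt},\qquad Z(t)=\sum_{0\le k<l}\theta^{k+l}G\bigl((N^l-N^k)t\bigr),
$$
and
\begin{equation}\label{e10}
\begin{aligned}
\kappa_0(s,t)&=\sum_{j=1}^Mc_j\operatorname{Im}\bigl(W(jt)\overline{W(js)}\bigr)+Z(s)-Z(t)\\
&=\sum_{k,l\ge0}\theta^{k+l}G(N^lt-N^ks)+Z(s)-Z(t).
\end{aligned}
\end{equation}
All the series converge absolutely. The first line of \eqref{e10} shows that $\kappa_0$ is antisymmetric and has rank at most $2r+2$. Each of $W$ and $Z$ is a sum over $l$ of functions of size $O(\theta^l)$ with Lipschitz constants $O(\theta^lN^l)$. Hence the factors are H\"older continuous with any exponent $\beta>0$ for which $\theta N^\beta<1$.

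Let $0<\delta:=t-s\le1/5$. Grouping the terms of \eqref{e10} according to the smaller index and using that $G$ is odd, we find $\kappa_0(s,t)=\sum_{k\ge0}\theta^{2k}R_k$, where
\begin{align*}
R_k=G(N^k\delta)&+\sum_{l>k}\theta^{l-k}\bigl[G(N^lt-N^ks)-G(N^lt-N^kt)\bigr]\\
&+\sum_{l>k}\theta^{l-k}\bigl[G(N^kt-N^ls)-G(N^ks-N^ls)\bigr].
\end{align*}
Every bracket is an increment of $G$ over a step of length $N^k\delta$, and the brackets have total weight $2\theta/(1-\theta)=2/399$. Choose the integer $m\ge0$ with $1/M<N^m\delta\le1/5$. For $k\le m$, inequality \eqref{e9} gives $R_k\ge G(N^k\delta)/2\ge0$. In particular, $R_m\ge1/40$. For $k>m$ we have $R_k\ge-3$ by \eqref{e8}. Consequently,
$$
\kappa_0(s,t)\ge\theta^{2m}\Bigl(\frac1{40}-\frac{3\theta^2}{1-\theta^2}\Bigr)\ge\frac{\theta^{2m}}{80}\ge\frac{N^{-m/q}}{80}\ge\frac{\delta^{1/q}}{80}.
$$
To obtain $\kappa$, map $T$ into $[0,1/5]$ by an increasing affine function and multiply $\kappa_0$ by a large constant.
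\qed

\begin{remark}\label{r1}
Using the same coordinates at infinitely many scales is the idea of Assouad's embedding theorem \cite{Ass}. The term $Z$, which removes the interaction of different scales, plays the part of the area added to a H\"older path in rough path theory; compare Lyons and Victoir \cite{LV}. The random choice of frequencies is Maurey's method \cite{Pis}, and the cube of the logarithm is familiar from low rank approximation of the triangular sign matrix \cite{ALSV}. Taking $G=G_0$ gives an explicit $\kappa$, whose rank is exponential in $q$.
\end{remark}

\begin{theorem}\label{th1}
For a p.h. function $p:\R^n\to\R$ to be differentiable away from the origin, with a gradient that is H\"older continuous on the unit sphere, it is necessary and sufficient that $p$ admit a bilinear saddle representation whose saddle point is unique for each $x\ne0$ and is H\"older continuous on the unit sphere. If the gradient has H\"older exponent $\alpha$, the dimension can be taken to be at most $C(n/\alpha)^3$ with an absolute constant $C$.
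\end{theorem}

{\it Proof} Let $\Sigma$ be the Euclidean unit sphere, and let $\nabla p$ have exponent $\alpha$ on $\Sigma$. Integrating $\nabla p-\nabla p(y)$ along a shortest arc of $\Sigma$ from $y$ to $z$, we find $M>0$ such that
\begin{equation}\label{e11}
p(z)-p(y)\le\langle\nabla p(y),z-y\rangle+M\sum_{l=1}^n|z_l-y_l|^{1+\alpha}\quad\forall\,y,z\in\Sigma.
\end{equation}
Take $\kappa$ from Proposition \ref{pr4} with $q=1/\alpha$ and $T=[-1,1]$. Then $\kappa(s,t)(t-s)\ge|t-s|^{1+\alpha}$ for all $s,t\in T$. Hence
$$
b(y,z)=\nabla p(y)+M\bigl(\kappa(y_1,z_1),\ldots,\kappa(y_n,z_n)\bigr)
$$
is a slope of $p$ on $\Sigma$. Its rank is at most $1+Cn\alpha^{-3}$ and its factors are H\"older continuous. Proposition \ref{pr2} provides the required representation.

For the sufficiency, observe that the saddle point is constant on open rays, and therefore continuous away from the origin. By \eqref{e3},
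$$
\langle a(u(z),v(y)),z-y\rangle\le p(z)-p(y)\le\langle a(u(y),v(z)),z-y\rangle .
$$
So $p$ is differentiable at each $y\ne0$, and $\nabla p(y)=a(u(y),v(y))$ is H\"older continuous on $\Sigma$.
\qed

\begin{remark}\label{r2}
For membership in $\PB(\R^n)$ we only need the one-sided estimate \eqref{e11}, with any bounded mapping in place of $\nabla p$. Thus $\PB(\R^n)$ contains the pointwise infimum of every family of p.h. functions which is bounded in the $C^{1,\alpha}$ norm on the sphere. By Proposition \ref{pr3} it also contains all differences and superpositions of such infima.
\end{remark}

To treat nonsmooth functions we need a description of slopes in one variable. The counting argument in its second part is of the Davenport--Schinzel type \cite{DS}.

\begin{proposition}\label{pr5}
Let $T\subset\R$ be an interval and $f:T\to\R$.
\begin{itemize}
\item[$(i)$] If $f\in{\mathcal D}_q(T)$, then $f$ has a slope of rank at most $Cq^3$ on $T$, where $C$ is an absolute constant.
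\item[$(ii)$] Suppose that $f$ has a slope $b(s,t)=F(\gamma(s),\gamma(t))$, where $\gamma$ is an arbitrary mapping of $T$ into a bounded set $\Gamma\subset\R^D$ and $F:\Gamma\times\Gamma\to\R$ is H\"older continuous with exponent $\beta$. Then $f$ is a primitive of $g(t):=b(t,t)$, and for each $q>2D/\beta$ the variation $\Var_q(g;T)$ is bounded by a constant depending only on $q$, $\Gamma$, $\beta$ and the H\"older constant of $F$.
\end{itemize}
\end{proposition}

{\it Proof} $(i)$ Let $f$ be a primitive of $g$, where $\Var_q(g;T)<\infty$. The function $\omega(t)=\Var_q(g;T\cap(-\infty,t])$ is bounded and nondecreasing, and $|g(t)-g(s)|^q\le|\omega(t)-\omega(s)|$. Take $\kappa$ from Proposition \ref{pr4} on an interval containing the range of $\omega$. For all $s,t\in T$,
$$
f(t)-f(s)-g(s)(t-s)\le|\omega(t)-\omega(s)|^{1/q}\,|t-s|\le\kappa(\omega(s),\omega(t))\,(t-s).
$$
So $g(s)+\kappa(\omega(s),\omega(t))$ is the required slope.

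$(ii)$ Write $f[s,t]=(f(t)-f(s))/(t-s)$. By the definition of a slope,
\begin{equation}\label{e12}
b(t,s)\le f[s,t]\le b(s,t)\quad\text{whenever } s<t.
\end{equation}
As $F$ is bounded, $f$ is Lipschitz continuous. The graph of $\gamma$ has at most countably many isolated points. For every other $t$ there are $t_k\ne t$ with $t_k\to t$ and $\gamma(t_k)\to\gamma(t)$, and then \eqref{e12} gives $f[t_k,t]\to g(t)$. Hence $f'=g$ almost everywhere.

Let $R>0$ be a bound for the oscillation of $F$, and let $0<\varepsilon\le R$. Partition $\Gamma$ into $N(\varepsilon)\le C\varepsilon^{-D/\beta}$ classes so small that moving one argument of $F$ within its class changes $F$ by at most $\varepsilon$. Write $s\sim s'$ when $\gamma(s)$ and $\gamma(s')$ lie in the same class.

Suppose that $s<t<s'$ and $s\sim s'$. By \eqref{e12},
\begin{align*}
f[s,t]&\le b(s,t)\le b(s',t)+\varepsilon\le f[t,s']+\varepsilon,\\
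f[t,s']&\le b(t,s')\le b(t,s)+\varepsilon\le f[s,t]+\varepsilon.
\end{align*}
The quotient $f[s,s']$ is a convex combination of $f[s,t]$ and $f[t,s']$. It also lies between $b(s',s)$ and $b(s,s')$, both of which are within $\varepsilon$ of $g(s)$. Therefore $f[s,t]$ and $f[t,s']$ are within $2\varepsilon$ of $g(s)$.

If now $s<t<s'<t'$ with $s\sim s'$ and $t\sim t'$, we apply this to the triples $(s,t,s')$ and $(t,s',t')$. The number $f[t,s']$ is then within $2\varepsilon$ of both $g(s)$ and $g(t)$, so $|g(t)-g(s)|\le4\varepsilon$.

Consider any $t_0<\ldots<t_m$ in $T$ and the indices $k$ with $|g(t_k)-g(t_{k-1})|>4\varepsilon$. By what we have just proved, different such indices of the same parity give different ordered pairs of classes of $t_{k-1}$ and $t_k$. So there are at most $2N(\varepsilon)^2$ of them. Sorting the increments by size, we obtain
$$
\sum_{k=1}^m|g(t_k)-g(t_{k-1})|^q\le\sum_{l\ge0}(2^{-l}R)^q\cdot2N(2^{-l-3}R)^2 ,
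$$
and the series converges for $q>2D/\beta$.
\qed

\begin{theorem}\label{th2}
For a p.h. function $p:\R^2\to\R$ the following are equivalent:
\begin{itemize}
\item[$(i)$] $p$ admits a bilinear saddle representation;
\item[$(ii)$] $p$ admits a saddle representation \eqref{e1} in which $I$ and $S$ are compact subsets of a Euclidean space and $a_{is}$ is H\"older continuous in $(i,s)$;
\item[$(iii)$] there exists $q<\infty$ such that, for all $x,e\in\R^2$, the function $t\mapsto p(x+te)$ belongs to ${\mathcal D}_q([0,1])$.
\end{itemize}
Moreover, a bilinear representation of dimension $d$ gives $(iii)$ for every $q>4d$, while $(iii)$ gives a bilinear representation of dimension at most $Cq^3$ with an absolute constant $C$.
\end{theorem}

{\it Proof} Evidently $(i)$ implies $(ii)$. Assume $(ii)$. By compactness and \eqref{e1}, a saddle point exists for each value of the argument. Let $\gamma(t)=(i(t),s(t))$ be a saddle point for $x+te$. As in the proof of Proposition \ref{pr2}, the mapping $(t,t')\mapsto\langle a_{i(t)s(t')},e\rangle$ is a slope of $t\mapsto p(x+te)$. Proposition \ref{pr5}$(ii)$ now gives $(iii)$. For a bilinear representation of dimension $d$ it applies with $D=2d$ and $\beta=1$, that is, for all $q>4d$.

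Assume $(iii)$. Let $\Sigma$ be the boundary of the square $[-1,1]^2$, divided into four half-open sides, and let $\nu(y)$ be the outer unit normal to the side containing $y$. By Proposition \ref{pr5}$(i)$, the function $p$ has a slope of rank at most $Cq^3$ on each side. Let $b_0(y,z)$ be this slope when $y$ and $z$ lie on the same side, and zero otherwise. The rank of $b_0$ is at most $4Cq^3$.

If $y$ and $z$ lie on different sides, then
$$
\langle\nu(z)-\nu(y),z-y\rangle\ge\|z-y\|,
$$
because the left side equals $|z_1-y_1|+|z_2-y_2|$ for adjacent sides and $4$ for opposite ones. The function $p$ is Lipschitz continuous on each closed side, and hence on $\Sigma$, say with constant $M$. It follows that $b_0(y,z)+M(\nu(z)-\nu(y))$ is a slope of $p$ on the whole of $\Sigma$. Proposition \ref{pr2} completes the proof.
\qed

No convexity is assumed in $(ii)$. In the language of differential games, a planar Hamiltonian that comes from compact finite-dimensional control sets and H\"older continuous velocities $a_{is}$ satisfying the Isaacs condition always comes from convex control sets and bilinear velocities as well.

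Difference sublinear functions have a second order expansion almost everywhere, by Alexandrov's theorem. The next result is its counterpart for $\PB(\R^n)$, and at the same time a converse of Theorem \ref{th1} that does not require uniqueness of saddle points.

\begin{theorem}\label{th3}
Let $p:\R^n\to\R$ admit a bilinear saddle representation of dimension $d$, and let $0<\alpha<1/(4d+2n)$. Then for almost every $x\in\R^n$
\begin{equation}\label{e13}
p(z)-p(x)-\langle\nabla p(x),z-x\rangle=O(\|z-x\|^{1+\alpha})\quad\text{as } z\to x.
\end{equation}
Moreover, for each $\varepsilon>0$ there is a p.h. function, with gradient of H\"older exponent $\alpha$ on the unit sphere, which coincides with $p$ on that sphere outside a set of surface measure less than $\varepsilon$.
\end{theorem}

{\it Proof} Choose $q>4d$ with $\alpha(q+2n)<1$. For a unit vector $e$, the function $f(t)=p(x+te)$, $t\in\R$, has the slope $\langle a(u(x+se),v(x+te)),e\rangle$. By Proposition \ref{pr5}$(ii)$, it is a primitive of a function $g$ with $\Var_q(g;\R)\le C$, uniformly in $x$ and $e$. For $\rho>0$,
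\begin{equation}\label{e14}
\int_\R|g(t+\rho)-g(t)|^q\,dt=\int_0^\rho\sum_{l\in{\mathbb Z}}|g(t+(l+1)\rho)-g(t+l\rho)|^q\,dt\le C\rho .
\end{equation}
Put $\Delta(y,h)=p(y+h)-2p(y)+p(y-h)$. Since
$$
f(t+\rho)-2f(t)+f(t-\rho)=\int_{t-\rho}^t(g(s+\rho)-g(s))\,ds,
$$
H\"older's inequality, \eqref{e14} and Fubini's theorem give, for each fixed $R>2$,
\begin{equation}\label{e15}
\int_{\|y\|\le R}|\Delta(y,h)|^q\,dy\le C\|h\|^{q+1}\quad\forall\,h\in\R^n.
\end{equation}

Let $\rho=2^{-k}\le1$ and $\tau=\rho^{1+\alpha}$. Denote by $E_k$ the open set of those $x$, $\|x\|<R-2$, for which $|\Delta(y,h)|>\tau$ for some $y,h$ with $\|y-x\|<\rho$ and $\|h\|<\rho$. As $\Delta$ is Lipschitz continuous, we then have $|\Delta|>\tau/2$ on a ball of radius $c\tau\le\rho$ about $(y,h)$ in $\R^{2n}$. Thus
$$
\int_{\|y-x\|\le2\rho}\int_{\|h\|\le2\rho}|\Delta(y,h)|^q\,dh\,dy\ge c\,\tau^{q+2n}\quad\forall\,x\in E_k.
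$$
Integrating over $E_k$ and using \eqref{e15}, we see that the measure of $E_k$ is at most
$$
C\rho^{\,q+1+2n}\,\tau^{-(q+2n)}=C\rho^{\,1-\alpha(q+2n)}.
$$
By the Borel--Cantelli lemma, almost every $x$ with $\|x\|<R-2$ lies in only finitely many sets $E_k$.

Fix such an $x$ and a large $k$. Let $\zeta$ be an even smooth probability density with compact support in the open unit ball, $\zeta_\rho(h)=\rho^{-n}\zeta(h/\rho)$, and $p_\rho=p*\zeta_\rho$. The matrix function $\nabla^2\zeta_\rho$ is even and has zero integral. Therefore
$$
p_\rho(y)-p(y)=\frac12\int\Delta(y,h)\,\zeta_\rho(h)\,dh,\qquad\nabla^2p_\rho(y)=\frac12\int\Delta(y,h)\,\nabla^2\zeta_\rho(h)\,dh.
$$
For $\|y-x\|<\rho$ these quantities are bounded by $\tau$ and $C\tau\rho^{-2}$, respectively. Hence the first order Taylor polynomial $\ell_k$ of $p_\rho$ at $x$ satisfies $|p-\ell_k|\le C2^{-k(1+\alpha)}$ on the open ball of radius $2^{-k}$ about $x$. Comparing consecutive polynomials, we get $\|\nabla\ell_{k+1}-\nabla\ell_k\|\le C2^{-k\alpha}$. So the gradients $\nabla\ell_k$ converge with error $O(2^{-k\alpha})$, and \eqref{e13} follows, with their limit as $\nabla p(x)$. Since $R$ was arbitrary, the first assertion is proved.

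The points satisfying \eqref{e13} form a cone, so they have full measure in the unit sphere. Let $K_M$ consist of those $x$ in the sphere at which $p$ is differentiable and the left side of \eqref{e13} is bounded in modulus by $M\|z-x\|^{1+\alpha}$ for all $z\in\R^n$. Since $p$ is Lipschitz continuous, the sets $K_M$ are compact and increase to a set of full measure. For $x,x'\in K_M$, comparison of the two tangent functions on the ball of radius $\|x-x'\|$ about $x$ gives $\|\nabla p(x)-\nabla p(x')\|\le CM\|x-x'\|^\alpha$. This estimate and the remainder bound defining $K_M$ are the hypotheses of Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{Stein}. It provides $P\in C^{1,\alpha}(\R^n)$ with $P=p$ on $K_M$. For large $M$ the function $\|x\|P(x/\|x\|)$, set equal to zero at the origin, has the required properties.
\qed

\begin{remark}\label{r3}
Both inclusions in \eqref{e4} are proper, and no fixed dimension suffices for all of $\PB(\R^n)$. Indeed, for a summable sequence $\varepsilon_k\ge0$ put
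$$
f(t)=\sum_{k\ge1}\varepsilon_k2^{-k}\cos(2^k\pi t),\qquad p(x)=\|x\|\,f(x_1/\|x\|).
$$
Suppose that $p$ has a representation of dimension $d$. Proposition \ref{pr5}$(ii)$, applied on the line $\{(t,1,0,\ldots,0)\,|\,t\in\R\}$, shows that the continuous function $f'$ has finite $q$-variation on its period $[-1/2,1/2]$ for each $q>4d$. By the periodic version of \eqref{e14}, its $j$-th Fourier coefficient is then $O(j^{-1/q})$, that is, $\varepsilon_k=O(2^{-k/q})$.

For $\varepsilon_k=k^{-2}$ we thus obtain a function which is continuously differentiable away from the origin and is not in $\PB(\R^n)$. For $\varepsilon_k=2^{-k\alpha}$, $0<\alpha<1$, the gradient has exponent $\alpha$, so $p\in\PB(\R^n)$, but every representation has dimension $d\ge1/(4\alpha)$.

In the latter case $f$ has no first order expansion with remainder $O(|t-t_0|^{1+\beta})$, $\alpha<\beta\le1$, at any point $t_0$. To see this, integrate $f$ against $2^k\psi(2^k(t-t_0))$, where $\psi$ is a Schwartz function whose Fourier transform is supported in $(\pi/2,2\pi)$ and is nonzero at $\pi$. The integral has modulus $c2^{-k(1+\alpha)}$, whereas such an expansion would make it $O(2^{-k(1+\beta)})$. Consequently, the exponent in Theorem \ref{th3} must tend to zero as $d$ grows. Moreover, by Alexandrov's theorem this $p$ is not a difference of convex functions on any open set. Being its own directional derivative at the origin, it is not quasidifferentiable there in the sense of \cite{DR95}.
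\end{remark}

Homogeneity plays no role in Proposition \ref{pr5}, and this allows us to describe optimal value functions. Let $K$ be a convex compact subset of a Euclidean space, and let $\Phi_0,\ldots,\Phi_m:[0,1]\times K\to\R$ be continuous and convex in the second argument. We call the program
\begin{equation}\label{e16}
\min\{\Phi_0(t,w)\,|\,w\in K,\ \Phi_j(t,w)\le0,\ j=1,\ldots,m\}
\end{equation}
\textit{regular} iff the derivatives $\partial\Phi_j/\partial t$, $0\le j\le m$, exist and are H\"older continuous on $[0,1]\times K$, and for each $t$ some $w\in K$ satisfies all $m$ inequalities strictly (the Slater condition).

\begin{theorem}\label{th4}
For a function $f:[0,1]\to\R$ the following are equivalent:
\begin{itemize}
\item[$(i)$] $f\in{\mathcal D}_q([0,1])$ for some $q<\infty$;
\item[$(ii)$] $f$ is the optimal value function of a regular program \eqref{e16} in which every $\Phi_j$ is affine in $t$ and affine in $w$;
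\item[$(iii)$] $f$ is the optimal value function of a regular program \eqref{e16};
\item[$(iv)$] there exist compact subsets $U,V$ of Euclidean spaces and a function $L:[0,1]\times U\times V\to\R$, with H\"older continuous $\partial L/\partial t$, such that for each $t$ the function $L(t,\cdot,\cdot)$ has a saddle point with value $f(t)$.
\end{itemize}
\end{theorem}

{\it Proof} Assume $(i)$. By Proposition \ref{pr5}$(i)$, the function $f$ has a slope of finite rank. Adding constants to its factors $\eta_j$, we can write it as $\xi_0(s)+\sum_{j=1}^m\eta_j(t)\xi_j(s)$ with $\eta_j\ge0$. To each $s\in[0,1]$ assign the tuple $\ell^s=(\ell^s_0,\ldots,\ell^s_m)$ of affine functions
$$
\ell^s_0(t)=f(s)+\xi_0(s)(t-s),\qquad\ell^s_j(t)=\xi_j(s)(t-s),\quad j=1,\ldots,m.
$$
Let $U\subset\R^{2m+2}$ be the closed convex hull of these tuples. The function
$\sigma(y)=\sup_{t\in[0,1]}\sum_{j=1}^m\eta_j(t)y_j$ is sublinear on $\R^m$ and nondecreasing in each coordinate. The inequality $\ell_0(t)+\sum_{j=1}^m\eta_j(t)\ell_j(t)\ge f(t)$ holds for each $\ell=\ell^s$ by \eqref{e5}, and therefore for all $\ell\in U$. Since $\ell^t_0(t)=f(t)$ and $\ell^t_j(t)=0$ for $j\ge1$, it follows that
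$$
f(t)=\min_{\ell\in U}\bigl(\ell_0(t)+\sigma(\ell_1(t),\ldots,\ell_m(t))\bigr).
$$
Choose $R$ strictly greater than the maximum of $|\ell_j(t)|$ over all $j$, $\ell\in U$ and $t\in[0,1]$, and put
$$
K=\{(\ell,y,\lambda)\,|\,\ell\in U,\ y\in[-R,R]^m,\ \sigma(y)\le\lambda\le\sigma(R,\ldots,R)\},
$$
$\Phi_0=\ell_0(t)+\lambda$ and $\Phi_j=\ell_j(t)-y_j$. By the monotonicity of $\sigma$, the optimal value of \eqref{e16} is $f(t)$. Any point of $K$ with $y=(R,\ldots,R)$ verifies the Slater condition. This proves $(ii)$, which implies $(iii)$.

Assume $(iii)$. By continuity and compactness there is $\delta>0$ such that, for each $t$, some $w_t\in K$ satisfies $\Phi_j(t,w_t)\le-\delta$ for all $j\ge1$. By the Kuhn--Tucker theorem \cite[\S28]{Rock}, the Lagrangian $L=\Phi_0+\sum_{j=1}^m\mu_j\Phi_j$ has a saddle point on $K\times[0,\infty)^m$ with value $f(t)$. Its multipliers satisfy
$$
\delta\sum_{j=1}^m\mu_j\le\Phi_0(t,w_t)-f(t)\le2\max|\Phi_0|.
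$$
So they stay in a fixed cube $V$, and $(iv)$ holds with $U=K$.

Finally, assume $(iv)$ and let $(u(t),v(t))$ be saddle points, $u$ being the minimizing variable. Then
\begin{align*}
f(t)-f(s)&\le L(t,u(s),v(t))-L(s,u(s),v(t))\\
&=(t-s)\int_0^1\frac{\partial L}{\partial t}\bigl(s+\tau(t-s),u(s),v(t)\bigr)\,d\tau .
\end{align*}
The integral is a H\"older continuous function of $\gamma(s)$ and $\gamma(t)$, where $\gamma(t)=(t,u(t),v(t))$. Proposition \ref{pr5}$(ii)$ gives $(i)$.
\qed

\begin{remark}\label{r4}
For $n\ge3$, condition $(iii)$ of Theorem \ref{th2} remains necessary, with the same proof, but it is no longer sufficient. For small $\varepsilon>0$ consider
$$
p(x)=\sum_{k\ge1}\max\{0,\ \varepsilon4^{-k}x_3-|x_1-2^{-k}x_3|-|x_2-4^{-k}x_3|\},\qquad x\in\R^3.
$$
The terms vanish for $x_3\le0$, and in the plane $x_3=1$ their supports are disjoint squares centred on a parabola. A line meeting the $j$-th and the $k$-th squares, $j<k$, has angular coefficient $2^{-j}+2^{-k}+O(\varepsilon2^{-j})$, so no line meets three squares. Hence $p$ is difference sublinear on every two-dimensional subspace. On the other hand, the derivative of $t\mapsto p(t,t^2,1)$ has a jump of size at least $2$ at each point $2^{-k}$. By Theorem \ref{th4}, applied to $L=\langle a(u,v),(t,t^2,1)\rangle$, the function $p$ has no representation \eqref{e2}.
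\end{remark}

\section{Conclusions}

The functions whose saddle representation comes from a finite-dimensional convex game form a vector lattice, closed under superposition, which lies strictly between the difference sublinear and the Lipschitz continuous p.h. functions. In the plane this lattice is characterized by finite $q$-variation of the derivative for some $q$, and so are the optimal value functions of regular one-parameter convex programs. In every dimension it contains all p.h. functions with H\"older continuous gradient, and each of its members agrees with one of them outside a set of small measure. Two questions remain open: whether statements $(i)$ and $(ii)$ of Theorem \ref{th2} are equivalent for $n\ge3$, and where between the orders $q$ and $q^3$ the dimension needed in the plane lies.

\end{document}
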